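# A Sharp Coupling Threshold for Rational Expectations in Finite-Window Softmax Empirical Evidence Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Empirical Evidence Equilibrium (EEE), each agent fits a simple model to its signals and responds to that model. We consider models that predict the next signal from the last $k$, and ask whether their error vanishes as $k$ grows when the agents' actions shape the signals. We answer this for finite stochastic games without local states. For softmax agents with payoff bounds $G_i$ and temperatures $\tau_i$, define the loop gain $\theta=\eta\sum_i(G_i/\tau_i)^2$, where $\eta$ is the relative-entropy contraction coefficient of the channel from actions to the next state. If $\theta\le1$, then in every equilibrium a weighted average of the agents' forecast errors, measured against their entire signal histories, is at most $\log|\mathcal W|/(k+1)$, where $\mathcal W$ is the state space. No mixing or filter stability is required. The value $1$ cannot be raised: there are two-agent games with gain arbitrarily close to $1$ in which the error stays above a positive constant in every equilibrium of every depth $k\ge2$. For pure greedy strategies the same failure occurs at arbitrarily weak coupling. With sufficiently many agents, it also occurs for myopic softmax agents who remember their own actions.

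## I. Introduction

Traders, network controllers and learning algorithms commonly forecast from a fixed amount of recent data. The usual justification is that whatever a short window misses, a longer one will capture. In a multi-agent system this reasoning is incomplete. Agents with longer windows can react to older events, and their reactions put longer dependencies into the data they are trying to model.

The Empirical Evidence Equilibrium of Dudebout and Shamma [1] is a natural setting for this question. Each agent's model agrees with its long-run observations, and each strategy is optimal for the model. Hamed, Marden and Shamma [2] proved that Q-value iteration reaches such an equilibrium when actions affect the environment weakly enough, under a margin condition in the greedy case. They asked what happens as the coupling grows. Their analysis fixes the memory, and the coupling it permits shrinks exponentially with the window length. It therefore leaves open whether these equilibria approach rational expectations, that is, forecasts that are correct given the entire history.

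Several lines of work bear on this question. Berk–Nash equilibria [3] and subjective equilibria [4], [5] also describe steady states of agents with misspecified models. For one controller, finite windows are nearly optimal under filter stability [6]. For games, [7] and [8] bound the Nash gap caused by truncating histories under forgetting assumptions. Closest to this paper, Sharan, Kakade, Liang and Valiant [9] showed that a depth-$k$ model predicts any *exogenous* hidden Markov process on $\mathcal W$ with relative-entropy error at most $\log|\mathcal W|/k$, and that this order is optimal. In a game the hidden state includes the agents' windows. Its logarithmic size is then proportional to $k$, and their bound no longer vanishes.

The present work determines exactly how much feedback that guarantee tolerates in the worst case, for softmax agents without local states. Up to loop gain $1$, the exogenous bound holds in every equilibrium for a weighted average of the agents' errors (Theorem III.1). Arbitrarily close above $1$, there is a fixed game in which no equilibrium of any depth $k\ge2$ approaches rational expectations, and Q-value iteration exhibits the same error from every initialization (Theorem III.2). For pure greedy strategies the failure occurs at arbitrarily weak coupling, even though the windows can represent a nearly optimal profile (Theorem III.3).

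The positive result combines the mutual-information argument of [9] with strong data processing, in the manner of [10], [11]. The negative results use contagion from a rare event, an idea that goes back to Rubinstein [12]; see also [13] for contagion through learning and [14] for the effects of rare forgetting. The step that removes irrelevant history is in the spirit of Bhaskar, Mailath and Morris [15].

## II. The Stochastic Game Framework

We use the framework of [1], [2] without local states. There are finitely many agents $i\in\mathcal I$, with finite action sets $\mathcal A_i$ and signal sets $\mathcal S_i$, and a finite state space $\mathcal W$. Agent $i$ remembers the **depth-$k$ window** $z_t^i=(s^i_{t-k},\dots,s^i_{t-1})$. In period $t$,
$$a_t^i\sim\sigma_i(z_t^i),\qquad s_t=(s^i_t)_{i\in\mathcal I}\sim M(w_t),\qquad w_{t+1}\sim\Phi(w_t,a_t).$$
Given the past and $w_t$, the individual actions and the signal profile are independent. Agent $i$ receives $g_i(a^i_t,s^i_t)$, where $|g_i|\le G_i$ and $G_i>0$, and has discount factor $\delta_i\in[0,1)$.

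A *stationary play* of $\sigma$ is the two-sided process generated by a stationary distribution of the chain $(w_t,z_t)$. It is unique when the chain is ergodic, as assumed in [2].

A model $\mu_i$ assigns a signal distribution to each window. Its Q-values solve
$$Q_i(z,a)=\sum_s\mu_i(z)[s]\Big(g_i(a,s)+\delta_i\max_{a'}Q_i(z^+,a')\Big),\tag{1}$$
where $z^+$ is the window obtained from $z$ after observing $s$.

**Definition II.1.** The pair $(\sigma,\mu)$, together with a stationary play of $\sigma$, is a **greedy EEE** if the following hold for every agent.

**Optimality:** $\sigma_i(z)$ is a pure action maximizing $Q_i(z,\cdot)$.

**Consistency:** $\mu_i(z)[s]=\mathbb P(s^i_t=s\mid z^i_t=z)$ for every window of positive probability.

It is an **approximate EEE** if optimality is replaced by $\sigma_i(z)[a]\propto\exp(Q_i(z,a)/\tau_i)$, with temperatures $\tau_i>0$.

Approximate EEEs exist by Kakutani's theorem, applied jointly to the strategies, the stationary distribution and the models.

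Since $z^+$ does not depend on $a$, the continuation term in (1) does not affect choices. The greedy or softmax *response* to $\mu_i$ depends only on the expected stage payoffs $\sum_s\mu_i(z)[s]g_i(\cdot,s)$.

Below, $\mathrm{KL}$ is relative entropy, $I$ is mutual information, and logarithms are natural.

**Definition II.2.** Let $H^i_t=(s^i_u)_{u<t}$. The **forecast gap** and the **regret** of agent $i$ are
$$D_i=\mathbb E\,\mathrm{KL}\big(\mathbb P(s^i_t\in\cdot\mid H^i_t)\,\big\|\,\mu_i(z^i_t)\big),$$
$$R_i=\mathbb E\Big[\max_a\mathbb E[g_i(a,s^i_t)\mid H^i_t]-g_i(a^i_t,s^i_t)\Big].$$
The agent has **rational expectations** if $D_i=0$.

For a distribution $P$ on joint actions, write $P\Phi_w=\sum_aP(a)\Phi(w,a)$.

**Definition II.3.** The **coupling coefficient** $\eta\in[0,1]$ is the least number such that
$$\mathrm{KL}(P\Phi_w\|P'\Phi_w)\le\eta\,\mathrm{KL}(P\|P')$$
for all $w$ and all fully supported $P,P'$. With $L_i=G_i/\tau_i$, the **loop gain** and the **average forecast gap** are
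$$\theta=\eta\sum_iL_i^2,\qquad \bar D=\sum_i\omega_iD_i,\qquad\text{where }\ \omega_i=\frac{L_i^2}{\sum_jL_j^2}.$$

Weak coupling in the sense of [2] makes $\eta$ small. Both parts of the next statement are standard facts about contraction coefficients.

**Proposition II.4.** Let $\Phi_U$ be an action-independent kernel.

1. If $\|\Phi(w,a)-\Phi_U(w)\|_1\le\varepsilon_\Phi$ for all $w,a$, then $\eta\le\varepsilon_\Phi$.
2. If $|\Phi(w,a)-\Phi_U(w)|\le\lambda\Phi_U(w)$ entrywise for all $w,a$, with $0<\lambda<1$, then $\eta\le\lambda^2$.

## III. Q-Value Iteration and the Coupling Threshold

In an ergodic game, the dynamics of [2] start from arbitrary $Q^{(0)}_i$ and repeat three steps.

1) **Policy update:** $\sigma^{(n)}_i$ is a pure greedy policy, or the softmax policy, for $Q^{(n)}_i$.

2) **Model update:** $\mu_i^{(n)}$ is the model consistent with $\sigma^{(n)}$.

3) **Q-update:** $Q_i^{(n+1)}$ is the right side of (1), evaluated at $\mu_i^{(n)}$ and $Q^{(n)}_i$.

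Thus $\sigma^{(n+1)}$ is the response to $\mu^{(n)}$, and an equilibrium is a constant orbit. The gap and regret of iterate $n$ are those of the pair $(\sigma^{(n)},\mu^{(n)})$.

**Theorem III.1.** In every game of Section II, every approximate EEE of every depth $k\ge1$ satisfies
$$\bar D\le\frac{\log|\mathcal W|}{k+1}+\frac94\max(\theta-1,0)^2 .$$
In particular, $\bar D\le\log|\mathcal W|/(k+1)$ whenever $\theta\le1$. If $\theta<1$, every agent also satisfies
$$D_i\le\frac{\log|\mathcal W|}{(1-\theta)(k+1)}.$$
For every $\theta$, the regret obeys $R_i\le\tau_i\log|\mathcal A_i|+2G_i\sqrt{2D_i}$.

**Theorem III.2.** For every $\theta_0>1$ there are a two-agent game, temperatures with loop gain $\theta<\theta_0$, and a constant $c>0$ such that the following holds for every $k\ge2$. Every approximate EEE has $\bar D\ge c$. So does every softmax iterate with $n\ge2k$, from any initialization. The game is ergodic under every strategy, and $\varepsilon_\Phi$ can be taken arbitrarily small.

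Hence long windows guarantee asymptotically rational expectations in all games of loop gain at most $\theta_0$ **if and only if $\theta_0\le1$**. Above the threshold, no rule for selecting equilibria restores the guarantee.

The gain measures how information about the remote past travels around the feedback loop. Passing from agent $i$'s forecast to its action multiplies relative entropy by at most $L_i^2$. Passing from the joint action to the next state multiplies it by at most $\eta$.

We next consider greedy strategies, and windows that also store actions. Under **action recall**, $z^i_t$ and $H^i_t$ consist of the pairs $(s^i_u,a^i_u)$. We use this variant only with $\delta_i=0$, so responses again depend only on expected stage payoffs.

**Theorem III.3.** There are absolute constants $c,\lambda_0>0$ and $q\in(0,1)$ with the following properties. Let $0<\lambda\le\lambda_0$, and consider the bounds
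$$\sum_iD_i\ge c\lambda^2,\qquad\sum_iR_i\ge c\lambda.\tag{2}$$

1. For every $N\ge1$ there is an ergodic game with $N+1$ agents, $\varepsilon_\Phi=\lambda$ and $|g_i|\le2$ such that, for every $k\ge2$:
   - a greedy EEE exists whose actions are strictly optimal at all windows of positive probability;
   - every greedy EEE, and every greedy iterate with $n\ge2k$, satisfies (2);
   - some depth-$k$ profile gives every agent an expected stage payoff within $q^k$ of the most it can obtain under any history-dependent profile.
2. For every $\kappa\ge2$ there is a game with $\varepsilon_\Phi=\lambda$, $|g_i|\le1$, and a number of agents depending only on $\kappa$, such that the following holds for every $k\ge2$. Under action recall, with $\delta_i=0$ and $\tau_i=\lambda/\kappa$, every approximate EEE and every softmax iterate with $n\ge2k$ satisfies (2).

The last profile in part 1 is a $q^k$-Nash equilibrium for per-period payoffs. The windows are therefore rich enough to represent nearly rational play, but the learning dynamics move away from it.

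## IV. Illustration: A Game Above the Threshold

One family of games proves both negative results.

**Example IV.1.** There are a *sentinel*, agent $0$, and $N$ *movers*. The parameters are $p,\lambda\in(0,1)$ and $\zeta\in[0,1)$. Put $q=1-p$.

**Exogenous variables.** Each period draws, independently, a *swap* indicator $\xi_t\sim\mathrm{Bernoulli}(p)$, a uniform *label* $\ell_t\in\{\pm1\}$ and a uniform bit $b_t\in\{\pm1\}$. The index $\iota_t$ of the *active* mover advances by $1$ or $2$ modulo $N$, independently and with equal probabilities. An *answer* $\beta_t$ and a hidden register $h_t$ evolve by
$$(\beta_{t+1},h_{t+1})=\begin{cases}(b_t,h_t),&\xi_t=0,\\ (h_t,b_t),&\xi_t=1.\end{cases}$$

**Sentinel.** Its signal is $(\xi_t,b_t,\beta_t)$. It either guesses $a\in\{\pm1\}$ and receives $a\beta_t$, or passes and receives $1/2$.

**Movers.** Each mover chooses $a\in\{\pm1\}$. The *convention* $c_t$ equals $\ell_{t-1}$ if the sentinel passes, and equals the active mover's action otherwise. The next state contains a report $y_{t+1}\in\{\pm1\}$ with mean $\lambda c_t$, drawn independently of the new exogenous variables. Mover $i$ observes $(\iota_t,\iota_{t+1},\xi_t,\ell_t,y_t)$ and receives
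$$a\big(\mathbf 1\{\iota_t=i\}\,y_t+\lambda\zeta\big).$$

The state is $w_t=(\iota_t,\iota_{t+1},\xi_t,\ell_{t-1},\ell_t,b_t,h_t,\beta_t,y_t)$. Actions affect only the report. Taking $\Phi_U$ to be the kernel with a uniform report gives $\varepsilon_\Phi=\lambda$ and $\eta\le\lambda^2$. Nothing in the game depends on $k$.

The mechanism is informally as follows; the proof is in the Appendix. The active mover wants to repeat the previous convention. A sentinel with perfect recall would always know the answer and would have no reason to pass. A depth-$k$ sentinel is ignorant only when a swap follows $k-1$ periods without one, which has probability $pq^{k-1}$. It then prefers to pass, and the convention becomes the label of that swap.

One period later, the active mover sees that swap as the oldest in its window. It cannot tell whether the sentinel was ignorant, but ignorance is likely, so it plays the label. The next mover reasons in the same way about its predecessor, and so on. If the movers' temperature is $\lambda/\kappa$, their bias toward the label at age $j$ follows approximately
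$$m_{j+1}=\tanh(\kappa q\,m_j).$$
For $\kappa q>1$ the bias survives at every age. All movers then favor the label of the oldest swap they remember, even in typical windows, where the sentinel has not been ignorant for a very long time. The favored convention is redrawn whenever a swap leaves the window. This happens at rate $p$, whatever the value of $k$.

## V. Conclusion

For softmax agents with signal windows and no local states, loop gain $1$ is the exact worst-case boundary for asymptotically rational expectations. Up to that value, the bound known for exogenous signals survives the feedback. Beyond it, an exponentially rare lapse of memory can determine behavior in typical histories.

Theorem III.1 concerns equilibria and does not assert that Q-value iteration converges. The negative results use exact long-run frequencies and a noiseless register. It remains open to find the threshold for agents who plan over controlled local states, and to decide whether the failure occurs in an open set of games.

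## Appendix

**Proof of Proposition II.4.** The relative-entropy contraction coefficient of a stochastic matrix is at most half the largest $\ell_1$ distance between two of its rows [16]. This gives part 1.

For part 2, fix $w$, let $\nu=\Phi_U(w)$, and write $\Phi(w,a)=\nu\cdot(1+\lambda f_a)$, where $|f_a|\le1$ and $\sum_{w'}\nu f_a=0$. Put $d=P-P'$ and $P_r=P'+rd$. Taylor's formula gives
$$\mathrm{KL}(P\|P')=\int_0^1(1-r)J_r\,dr,\qquad J_r=\sum_a\frac{d(a)^2}{P_r(a)}.$$
Let $\bar f=\sum_aP_r(a)f_a$. Since $\sum_ad(a)=0$, Cauchy–Schwarz yields
$$\Big(\sum_ad(a)f_a\Big)^2\le J_r(1-\bar f^2)\le J_r(1-\lambda^2\bar f^2).$$
The quantity corresponding to $J_r$ for the output distributions is therefore
$$\sum_{w'}\nu\,\frac{\lambda^2(\sum_ad(a)f_a)^2}{1+\lambda\bar f}\le\lambda^2J_r\sum_{w'}\nu\,(1-\lambda\bar f)=\lambda^2J_r .$$
Integrating proves the claim. ∎

**Proof of Theorem III.1.** We use the refined Pinsker inequality [17]: distributions at $\ell_1$ distance $e$ have relative entropy at least $e^2/2+e^4/36$.

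**(1) Shorter windows.** For $0\le j\le k$, let
$$D_i(j)=I\big(s^i_j\,;\,H^i_0\mid s^i_0,\dots,s^i_{j-1}\big).$$
By stationarity, this is the entropy of a signal given the previous $j$ signals, minus its entropy given all previous signals. It is finite and nonincreasing in $j$. Consistency gives $D_i(k)=D_i$.

For $j<k$, define
$$\mu'_{ij}=\mathbb P(s^i_j\in\cdot\mid s^i_0,\dots,s^i_{j-1}),\qquad x_{ij}=\mathbb E\|\mu_i(z^i_j)-\mu'_{ij}\|_1^2 .$$
Consistency, the refined Pinsker inequality and Jensen's inequality give
$$D_i(j)-D_i=\mathbb E\,\mathrm{KL}\big(\mu_i(z^i_j)\,\|\,\mu'_{ij}\big)\ge\frac{x_{ij}}2+\frac{x_{ij}^2}{36}.\tag{3}$$

**(2) From forecasts to actions.** Let $\sigma'_{ij}$ be the softmax response to $\mu'_{ij}$, and set
$$v(a)=\tau_i^{-1}\sum_s\big(\mu'_{ij}-\mu_i(z^i_j)\big)[s]\,g_i(a,s).$$
Then $\|v\|_\infty\le L_i\|\mu_i(z^i_j)-\mu'_{ij}\|_1$. With $a\sim\sigma_i(z^i_j)$, Hoeffding's lemma gives
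$$\mathrm{KL}\big(\sigma_i(z^i_j)\|\sigma'_{ij}\big)=\log\mathbb E_ae^{v(a)}-\mathbb E_av(a)\le\tfrac12\|v\|_\infty^2.$$
The expectation of this relative entropy is thus at most $L_i^2x_{ij}/2$.

**(3) From actions to states.** Let $H=(H^i_0)_{i\in\mathcal I}$ and $Y_j=(w_0,s_0,\dots,w_j,s_j)$. Given $(H,Y_j)$, the state $w_{j+1}$ has law $P\Phi_{w_j}$, where $P=\bigotimes_i\sigma_i(z^i_j)$. The distribution $P'=\bigotimes_i\sigma'_{ij}$ is a function of $Y_j$ alone. Conditional mutual information is at most the expected relative entropy to any $Y_j$-measurable prediction, so
$$I(H;w_{j+1}\mid Y_j)\le\mathbb E\,\mathrm{KL}(P\Phi_{w_j}\|P'\Phi_{w_j})\le\eta\sum_i\frac{L_i^2x_{ij}}2=\theta\sum_i\omega_i\frac{x_{ij}}2 .$$

**(4) Closing the loop.** Given $w_j$, the signal profile $s_j$ is independent of $H$ and $Y_{j-1}$. The chain rule and data processing therefore give, for every agent $i'$,
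$$\begin{aligned}\sum_{j=0}^kD_{i'}(j)&=I\big(H^{i'}_0;s^{i'}_0,\dots,s^{i'}_k\big)\le I(H;Y_k)\\&=I(H;w_0)+\sum_{j<k}I(H;w_{j+1}\mid Y_j)\\&\le\log|\mathcal W|+\theta\sum_{j<k}\sum_i\omega_i\frac{x_{ij}}2 .\end{aligned}\tag{4}$$
Average (4) with weights $\omega_{i'}$ and apply (3) to its left side:
$$(k+1)\bar D\le\log|\mathcal W|+\sum_{j<k}\sum_i\omega_i\Big(\frac{(\theta-1)x_{ij}}2-\frac{x_{ij}^2}{36}\Big).$$
Over $x_{ij}\ge0$, the expression in parentheses has maximum $\frac94\max(\theta-1,0)^2$. This proves the first bound.

Let $S=\max_i\sum_{j\le k}D_i(j)$. By (3) and (4), $S\le\log|\mathcal W|+\theta S$. Since $(k+1)D_i\le S$, the second bound follows when $\theta<1$.

**(5) Regret.** Under its own model, a softmax policy loses at most $\tau_i\log|\mathcal A_i|$ against the best action. Replacing the model by the forecast given $H^i_t$ changes each expected payoff by at most $G_ie$, where $e$ is the $\ell_1$ distance between the two forecasts. Pinsker's inequality gives $\mathbb Ee\le\sqrt{2D_i}$, and the regret bound follows. ∎

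We now fix the constants for Example IV.1. Given $\kappa_0>1$, choose $m\in(0,1)$ with $\tanh(\kappa_0m)>m$. Then choose $\gamma\in(0,m/2)$ so small that
$$(1-\gamma)\tanh\big(\kappa_0(m-2\gamma)\big)-\gamma\ge m.\tag{5}$$
In particular, $1-2\gamma\ge m$. Choose $\tau_*>0$ with $2e^{-1/(2\tau_*)}\le\gamma$.

Set $p=\gamma/3$, so that $p/q<\gamma/2$, and take an integer $r_0$ with $q^{r_0}<\gamma/2$. By continuity at $\rho=1$, there is $\rho\in(1,1/q)$ such that
$$\frac pq\rho^{r_0}+\sum_{r>r_0}pq^{r-1}\rho^r\le\gamma.\tag{6}$$
Finally, choose $\lambda_0\in(0,\min(\tau_*,1))$ with $(1+\lambda_0)/(1-\lambda_0)\le\sqrt\rho$. All these constants depend only on $\kappa_0$.

For $0<\lambda\le\lambda_0$ we consider three settings.

- **(S)** Signal windows and softmax policies, with $\zeta=0$, sentinel temperature at most $\tau_*$, and mover temperature $\lambda/\kappa$ for some $\kappa\ge\kappa_0$.
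- **(F)** As in (S), but with action recall, $\delta_i=0$, $N\ge3$ and $(1+e^{2\kappa})^{2/N}\le\sqrt\rho$.
- **(G)** Signal windows and pure greedy policies. Here $\zeta\in(0,m-2\gamma)$ is chosen different from $-\mathbb E[y_t\mid z]/\lambda$ for all depths, pure profiles and mover windows $z$.

The choice in (G) excludes only countably many values, because the law of play under a given profile does not depend on $\zeta$. It ensures that movers never face a tie after the first update.

**Proposition A.1.** In each setting, for $k\ge2$, every iterate with $n\ge2k$ satisfies
$$\sum_{i=1}^ND_i\ge\frac{p^2m^2\lambda^2}4,\qquad\sum_{i=1}^NR_i\ge p^2\gamma\lambda .$$
Consequently, so does every equilibrium.

**Proof.** **(1) Preliminaries.** In exactly $N$ periods, the active index can move from any value to any other. A further $k+2$ periods of prescribed draws, beginning with a swap, fix the state and all windows. Both reports always have positive probability, as do all actions in (F). Thus one configuration is reachable from every configuration in a fixed number of steps, and the chain is ergodic. The windows of positive probability are the same for all policies under consideration, and we restrict attention to them.

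Stationary probabilities are therefore limits of probabilities for a process started in the remote past. We start that process with stationary exogenous variables and with all initial reports and recorded actions equal to $+1$. The comparisons in steps (2)–(4) are made for this process and pass to the limit.

Let $T_t$ be the earliest $u\in[t-k,t-1]$ with $\xi_u=1$, and set $T_t=\infty$ if there is none. When $T_t$ is finite, call $t-T_t\in\{1,\dots,k\}$ the *age* of the window and put $\Lambda_t=\ell_{T_t}$.

For $n\ge1$, an inactive mover's action law is constant. The active mover's mean action $\bar a_t$ is $\tanh(\kappa\hat y/\lambda)$ in (S) and (F), and $\operatorname{sign}(\hat y+\lambda\zeta)$ in (G). Here $\hat y=\mathbb E[y_t\mid z]$ is computed under the preceding iterate. Since $|\hat y|\le\lambda$, each action of the active mover in (F) has probability at least $(1+e^{2\kappa})^{-1}$.

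**(2) The sentinel.** If $\xi_{t-1}=0$, then $\beta_t=b_{t-1}$. If $\xi_{t-1}=1$, then $\beta_t=b_u$, where $u$ is the last swap before $t-1$. So the sentinel's window determines $\beta_t$ unless $T_t=t-1$. In that case we call the sentinel *ignorant*; then $u<t-k$, and $b_u$ appears in no signal in the window. With signal windows, its forecast of $\beta_t$ is therefore uniform.

In (F) we must also exclude leakage through the sentinel's own actions. For $n\ge1$, its action law at time $t'$ has two properties:

- When it is informed, the law depends only on $\beta_{t'}$.
- When it is ignorant, the law does not depend on $b_{t'-1}$. Under any policy, that bit is independent of the rest of the window and of $\beta_{t'}=h_{t'-1}$ jointly.

Under such a policy, changing $b_u$ alters none of its action laws up to time $t-1$. The ignorant forecast is again uniform.

Hence, for $n\ge2$, the sentinel passes with a conditional probability $\pi_t$ that depends only on whether $T_t=t-1$. By the choice of $\tau_*$, or by greediness,
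$$\pi_t\ge1-\gamma\ \text{ if }T_t=t-1,\qquad\pi_t\le\gamma\ \text{ otherwise.}$$

We may now sum out the sentinel and its bits. The probability of a trajectory of the movers' variables is the exogenous probability of $(\iota,\xi,\ell)$, times the action probabilities, times the report probabilities
$$\tfrac12\Big(1+\lambda y_{t+1}\big(\pi_t\ell_{t-1}+(1-\pi_t)a^{\iota_t}_t\big)\Big).$$
Put $\bar c_t=\pi_t\ell_{t-1}+(1-\pi_t)\bar a_t$. For the mover $i$ active at time $t$,
$$\mathbb E[y_t\mid H^i_t]=\lambda\,\mathbb E[\bar c_{t-1}\mid H^i_t],\tag{7}$$
and likewise with $z^i_t$ in place of $H^i_t$. This holds because the history does not contain the preceding active mover's action. In (F), this uses $\iota_t\ne\iota_{t-1}$.

**(3) Later swaps become irrelevant.** Call the movers' policies *$d$-reduced* if changing $\xi_u$ never changes an action law at time $t$ when $u>T_t$ and $u\ge t-d$. Every profile is $0$-reduced. We show that if $n\ge2$ and $\sigma^{(n)}$ is $d$-reduced, then $\sigma^{(n+1)}$ is $(d+1)$-reduced.

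Fix a mover's window at time $t$ and an index $u$ in it with $u>T_t$ and $u\ge t-d-1$. Change $\xi_u$ in every trajectory that produces this window. Windows at times $t'\le u$ do not contain period $u$. For $u<t'\le t-1$, the window contains period $T_t$. Hence $T_{t'}\le T_t<u$, and $T_{t'}$ is unchanged. Also $u\ge t'-d$.

No action law and no $\pi_{t'}$ before time $t$ is therefore altered. Each trajectory probability, through the report $y_t$, is multiplied by the same factor $p/q$ or $q/p$. The forecast of $y_t$ is unchanged, and so is the response.

It follows that for $n\ge k+1$ the policies are $(k-1)$-reduced: they depend on the swap indicators only through $T_t$. We call such policies *reduced*.

**(4) The forgotten period is probably not a swap.** We claim that, under reduced policies, every window $z$ of the active mover satisfies
$$\mathbb P(\xi_{t-k-1}=1\mid z)\le\gamma.\tag{8}$$
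For $r\ge1$, put $u_r=t-k-1-r$. Let $x,x'\in\{0,1\}^r$ be two assignments of $(\xi_{u_r+1},\dots,\xi_{t-k-1})$. We first show that
$$\mathbb P(z\mid\xi_{u_r}=1,x)\le\rho^r\,\mathbb P(z\mid\xi_{u_r}=1,x').\tag{9}$$

Condition on $\iota$, $\ell$ and all other swap indicators, compatibly with $z$. At any time $t'\le t-r-1$, the window either contains the swap at $u_r$ or ends before it. So $T_{t'}$ is the same under $x$ and $x'$. Because the policies are reduced, the actions through time $t-r-1$ and the reports through time $t-r$ have the same joint law under both assignments.

At most $r$ reports in $z$ remain. Each has conditional probability in $[\frac{1-\lambda}2,\frac{1+\lambda}2]$ given any earlier history. Together they contribute a factor of at most $\rho^{r/2}$ to the likelihood ratio.

In (F), some of the agent's own actions also remain. Those taken while inactive have probability $1/2$ under both assignments. The agent is active at time $t$, and its active periods are at least $N/2$ apart. So it is active at most $2r/N$ times in $[t-r,t-1]$. These actions contribute at most $(1+e^{2\kappa})^{2r/N}\le\rho^{r/2}$.

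All these bounds hold given any earlier history, so they remain valid after the unobserved variables are summed out. This proves (9).

Let $E_r$ be the event that $\xi_{u_r}=1$ and $x=(0,\dots,0,1)$. Let $E'_r$ be the event that $\xi_{u_r}=1$ and $x=(0,\dots,0)$. Comparing these two assignments in (9) gives
$$\mathbb P(E_r\mid z)\le\frac pq\rho^r\,\mathbb P(E'_r\mid z).$$
Averaging (9) over $x'$ with its prior law gives instead
$$\mathbb P(E_r\mid z)\le pq^{r-1}\rho^r\,\mathbb P(\xi_{u_r}=1\mid z)\le pq^{r-1}\rho^r.$$
The events $E_r$ partition $\{\xi_{t-k-1}=1\}$ up to a null set, and the events $E'_r$ are disjoint. Use the first bound for $r\le r_0$ and the second for $r>r_0$. Then (6) gives (8).

**(5) Contagion.** Say that a profile has property $\mathsf P(j)$ if $\Lambda_t\bar c_t\ge m$ at every window of age at most $j$. At age $1$ we have $\Lambda_t=\ell_{t-1}$ and $\pi_t\ge1-\gamma$, so $\Lambda_t\bar c_t\ge1-2\gamma\ge m$. Every iterate with $n\ge2$ thus has $\mathsf P(1)$.

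Suppose $n\ge k+1$ and $\sigma^{(n)}$ has $\mathsf P(j)$. Consider a window $z$ of the active mover with age between $2$ and $j+1$. If $\xi_{t-k-1}=0$, then $T_{t-1}=T_t$. The preceding window then has age at most $j$, and $\Lambda_{t-1}=\Lambda_t$. By (7), (8) and $|\bar c_{t-1}|\le1$,
$$\Lambda_t\,\mathbb E[y_t\mid z]\ge\lambda\big((1-\gamma)m-\gamma\big)\ge\lambda(m-2\gamma).\tag{10}$$
The response therefore satisfies
$$\Lambda_t\bar a_t\ge\tanh\big(\kappa_0(m-2\gamma)\big)>0.\tag{11}$$
In (G) the left side equals $1$, because $\zeta<m-2\gamma$. Since $\pi_t\le\gamma$ at these ages, (5) shows that $\sigma^{(n+1)}$ has $\mathsf P(j+1)$.

By induction, $\sigma^{(n)}$ has $\mathsf P(j)$ whenever $1\le j\le k$ and $n\ge k+j$. Hence every iterate with $n\ge2k$ has $\mathsf P(k)$ and satisfies (10) and (11) at all ages from $2$ to $k$.

**(6) The loss.** Consider the event
$$A=\{T_t\le t-2,\ \ \xi_{t-k-1}=1,\ \ \ell_{t-k-1}\ne\ell_{T_t}\}.$$
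It is determined by any mover's last $k+1$ signals, and
$$\mathbb P(A)=\tfrac12p(1-q^{k-1})\ge\tfrac12p^2 .$$
On $A$ we have $\Lambda_{t-1}=-\Lambda_t$. By $\mathsf P(k)$ and (7), the active mover $i$ has
$$\Lambda_t\,\mathbb E[y_t\mid H^i_t]\le-m\lambda.$$
By (10), its window forecast has the opposite sign. The two signal distributions are thus at $\ell_1$ distance at least $m\lambda$, and their relative entropy is at least $m^2\lambda^2/2$.

On $A$, the action $-\Lambda_t$ has conditional expected payoff at least $(m-\zeta)\lambda\ge2\gamma\lambda$. By (11), the mover's actual conditional expected payoff is at most $0$. The conditional gap and regret are nonnegative everywhere. Integrating over $A\cap\{\iota_t=i\}$ and summing over $i$ proves both bounds. An equilibrium is a constant orbit, so it satisfies them too. ∎

**Proof of Theorem III.2.** Choose $\kappa=\kappa_0>1$ with $\kappa^2<\theta_0$. Use setting (S) with $N=1$ and sentinel temperature $\tau_*$. Both payoffs are bounded by $1$, and $\eta\le\lambda^2$, so
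$$\theta\le\lambda^2\Big(\frac{\kappa^2}{\lambda^2}+\frac1{\tau_*^2}\Big)=\kappa^2+\frac{\lambda^2}{\tau_*^2}.$$
This is less than $\theta_0$ for all sufficiently small $\lambda$. Since $\lambda\le\tau_*$, the mover's weight is $\omega_1\ge1/2$. Proposition A.1 gives $\bar D\ge p^2m^2\lambda^2/8$, a bound independent of $k$. ∎

**Proof of Theorem III.3.** Take the constants for $\kappa_0=2$ and let $c=\min(p^2m^2/4,\ p^2\gamma)$. Part 2 is Proposition A.1 in setting (F) with $N$ sufficiently large, since $\lambda/\kappa\le\tau_*$. The bounds in part 1 are Proposition A.1 in setting (G). Two claims of part 1 remain.

**(1) A strict equilibrium.** Let the sentinel answer correctly when informed and pass when ignorant. Let inactive movers play $+1$. Let the active mover play $\Lambda_t$ if $T_t\le t-2$, and $+1$ otherwise. The choices of the sentinel and of the inactive movers are strictly optimal.

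This profile is reduced. It gives $c_t=\Lambda_t$ whenever $T_t$ is finite, and $c_t=+1$ otherwise, so it has $\mathsf P(k)$. The proofs of (8) and (10) therefore apply, and (10) makes $\Lambda_t$ strictly optimal when $T_t\le t-2$.

In the remaining windows, $\xi_{t-k-1}=0$ implies $T_{t-1}=\infty$ and hence $c_{t-1}=+1$. By (8), $\mathbb E[y_t\mid z]\ge\lambda(1-2\gamma)>0$, so $+1$ is strictly optimal.

**(2) A nearly optimal profile.** Keep the same sentinel and let all movers always play $+1$. Under any profile, the sentinel's expected stage payoff is at most $1$, and a mover's is at most $\lambda/N+\lambda\zeta$. The present profile falls short only because of passes, which have probability $pq^{k-1}$ per period. The sentinel loses $pq^{k-1}/2$, and each mover loses $\lambda pq^{k-1}/N$. Since $p<q$, both losses are at most $q^k$. ∎
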